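# What Finding a Small Object Costs, and When Two Rounds of Zooming Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision-language model (VLM) searches a large image through resized or pooled views. The known token bound for this search assumes a recognition curve, so it weakens whenever models improve. We make assumptions about the scene instead. The model may be any computation that sees the image through adaptive linear reads of finite precision, which include crops, resizes and average pooling. For every scene that is a sum of independent parts, we prove a recall-cost frontier governed by one Fourier ratio, the *load*.

For scenes of $n$ independent cells with known, arbitrary laws, two rounds are enough. Charging one unit per bit read and per cell opened, every agent can be replaced by a fixed batch of pooled reads followed by a batch of opened cells. The replacement loses at most $\varepsilon$ recall and adds no expected false points. It costs $O_\varepsilon((1+T+F)\log n)$, where $T$ and $F$ are the agent's expected cost and report size.

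When the cells are also identically distributed and the target is absent from the clutter, the load determines the optimal cost up to a logarithm. For a fixed clutter law and target, that cost is $\Theta(\log n)$ or $\Theta(n)$, according to a lattice condition. Finally, when symbols and exemplar are drawn independently from one law, no exemplar-blind encoder of bounded receptive field and feature size escapes linear cost.

## 1 Introduction

An engineer asks a VLM to find one valve symbol on a sheet that holds thousands of others. The sheet does not fit in the model's token budget, so someone must decide what the model looks at. The caller can tile the sheet, an agent can zoom for many turns, or a learned encoder can compress it. Each remedy keeps improving, and one would like to know where the improvement must stop.

Shi, Gan and Jiang (2026) argue that splitting will remain necessary for all future models. Showing $n$ target-sized cells at $S$ tokens per target side takes $nS^2$ tokens, and their Proposition 3 gives a bound of this form for zoom agents. It assumes that a target changes the model's response by at most $f(S)$ in total variation, and it divides by $\sup_S f(S)/S^2$. This constant belongs to the model. Between two model generations, they measured the required $S$ falling from 0.76 to 0.29. For an ideal observer of exact averages the constant is infinite, and the bound says nothing. They also give no policy that attains the frontier.

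**The answer in short.** Behind a linear interface, the scene itself sets a price that no model can lower. When the cells of the scene are independent, one round of screening and one round of inspection match any zoom agent up to a logarithm.

**One number and what it prices.** For a linear filter $\xi$, let
$$c_\xi(v)=1-\cos 2\pi\langle\xi,v\rangle .$$
This measures how visible a change $v$ is when only a few bits of the filter's output are kept. Let $X,X'$ be independent clutter cells and $y$ the target. The *saliency* $D(y)$ is the least $D\ge1$ such that
$$\mathbb E\,c_\xi(y-X)\le D\;\mathbb E\,c_\xi(X-X')\quad\text{for every }\xi, \tag{1}$$
with $D(y)=\infty$ if there is none. Roughly, $D(y)$ cells can be pooled before the target drowns. The *load* of $n$ such cells is $\mathcal L=n/D(y)$. Pooling $D$ cells into a token means $S=D^{-1/2}$, so the load is the price $nS^2$ at a scale chosen by the scene.

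> **Three results, for linear reads.**
> **(1) What every model pays.** If the scene is a sum of independent parts, recall well above chance costs a constant times the load (Section 4).
> **(2) What more rounds buy.** If the cells are independent with known laws, they save at most a logarithmic factor over two rounds, counting the report as part of the cost (Section 5.1).
> **(3) What attains the price.** If the cells are also identically distributed, uniform tiling followed by quadtree zoom finds a target absent from the clutter at the optimal cost, up to a logarithm (Section 5.2).

| Clutter | Target | Cost |
|---|---|---|
| i.i.d. cells, fixed law | outside the lattice of the clutter, such as a new colour | $\Theta(\log n)$ |
| i.i.d. cells, fixed law | new, but inside that lattice | $\Theta(n)$ |
| the two-feature cells of Proposition 2 | a common feature joined with one of frequency $\lambda$ | $\Theta(\lambda n\log\frac1\lambda)$; $\Theta(n)$ in one round |
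| additive random strokes of density $\lambda$ on $A$ pixels | made of $k$ such strokes | $\Omega(\lambda A/k^2)$ |

*Table 1: The cost of search for the best possible model.*

**Contributions.** **(1) A frontier with no assumption on the model**, for arbitrary targets and overlapping, non-Gaussian clutter, with an extension to learned local encoders. **(2) A simulation of every agent in two rounds** on independent cells, valid for all target appearances at once. **(3) The price of search up to a logarithm** on i.i.d. cells, with an example that needs both the logarithm and the second round.

## 2 Related work

**Zooming at inference time.** Guided search (Wu and Xie, 2024) lets a VLM choose its crops. Shi et al. (2026) give conditions for safe splitting and the model-dependent frontier from which we start. Vohra and Xu (2026) report that a two-step zoom comes within 2.5 points of tiling at about 40% of the tokens. We ask what any number of further steps could add.

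**Coarse-to-fine search.** Blanchard and Geman (2005) give conditions under which coarse-to-fine testing is optimal for conditionally independent tests. Kaspi et al. (2018) show that a two-phase search with validation is optimal when query noise depends on query size. Two stages are also optimal in order for group testing (De Bonis et al., 2005). These works prescribe the tests and their noise. In our setting the agent designs its tests, and the same clutter persists through all of them.

**Adaptive sensing and communication.** Arias-Castro et al. (2013) and Price and Woodruff (2013) bound adaptive linear measurements under Gaussian noise. Our lower bounds borrow random splitting and the Pythagorean property of Hellinger distance from Bar-Yossef et al. (2004). The closest argument is that of Andoni et al. (2010), who derive direct-sum bounds from Poincaré inequalities. Andoni et al. (2015) use it to turn sketches of norms into embeddings. For i.i.d. cells and one fixed target, our lower bound is a relative of that direct sum. We add a single embedding that serves overlapping parts, allow cells to be opened at any precision, and convert the embedding back into a policy that reproduces the agent. The conversion uses random Fourier features (Rahimi and Recht, 2007) and coded pools (Gilbert et al., 2010).

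**Pop-out and conjunctions.** People find a unique feature quickly and a conjunction of features slowly (Treisman and Gelade, 1980), and Wick (2026) studies this contrast in VLMs. Rosenholtz (1999) models saliency by the Mahalanobis distance $\Delta$ from target to distractors. Letting $\xi\to0$ in (1) gives $D\ge(1+\Delta^2)/2$. The other frequencies capture the discrete structure of symbols.

**Compression before the query.** Haverbeck et al. (2026) separate query-aware from query-agnostic compression of an attention cache. Our encoder bound concerns search, and the reader may return to the features adaptively after seeing the query.

## 3 Setting

**Reads.** An image is a vector $x\in\mathbb R^A$ of pixels or features. A *read* chooses $\xi\in\mathbb R^A$ and an integer $p\ge1$, and returns the $p$ bits
$$\lfloor 2^p\langle\xi,x\rangle+U\rfloor \bmod 2^p ,$$
where $U$ is fresh, hidden and uniform on $[0,1)$. For a digital image and fixed-point weights, a read of one machine word returns the weighted sum exactly. A pixel value obtained by rounding or clipping such a sum is therefore a function of one read. This covers crops, resizes, rotations, blends and packed tiles.

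**Policies.** A *policy* makes reads adaptively and then gives a report. For each value of its random seed it is a decision tree, with some common bound on the total number of bits. The model, its prompts and its reasoning are all part of the policy. The policy knows the law of the scene, and its computation is free.

**Scenes.** A *scene* is a sum $X=\sum_jX_j$ of finitely many independent random images, its *parts*, as in additive models of clutter (Mumford and Gidas, 2001). Parts may overlap and have any laws.

In a *cell scene* the parts occupy $n$ disjoint cells, with contents in $\{0,\dots,2^b-1\}^d$. A report is then a set of cells, and $X^{j\to y}$ is the scene with the content of cell $j$ replaced by $y$. A policy may also *open* a cell and see its content exactly. A cell scene is *uniform* if all cells have the same law $\mu$ and form a square grid, with $n\ge4$ a power of four.

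**Cost.** Each bit read and each cell opened costs one unit. Unless stated otherwise, $T$ is the expected cost on $X$, with nothing planted. If a token carries at most $\beta$ units, our lower bounds divided by $\beta$ bound the number of tokens. Hidden constants are absolute unless a dependence is stated. In particular, they do not depend on $b$ or $d$. A prime on a random variable denotes an independent copy. Appendix A contains the proofs.

## 4 What every model must pay

A filter that responds to the target also responds to clutter. The best ratio between the two responses limits every policy, however its filters depend on earlier answers.

### 4.1 A frontier set by the scene

Let a target at position $z$ add $v_z$ to the image, where $z$ has any finite prior independent of $X$. The load of this problem is
$$\mathcal L=\inf_\xi\ \frac{\sum_j\mathbb E\,c_\xi(X_j-X_j')}{\mathbb E_z\,c_\xi(v_z)}, \tag{2}$$
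over filters with positive denominator.

**Theorem 1 (Frontier for every model).** *Let $X$ be a sum of independent parts, and let a policy use reads only. Let $R$ and $\varphi$ be the probabilities that its report hits $z$ on $X+v_z$ and on $X$, respectively, averaged over $z$. Then*
$$T\ge(R-2\varphi)\,\mathcal L/64 .$$

Any definition of a hit is allowed. The term $\varphi$ discounts hits obtained by scattering false points.

**Proposition 1 (Area law for drawings).** *On a torus of $A$ pixels, add each translate of a stroke $\psi_s$ independently with probability $\lambda_s\in(0,1/2]$, over any independent background. Suppose the target is a signed sum of translated strokes, $C_s$ of them of type $s$, and its position is uniform. Then*
$$\mathcal L\ge A\Big/\sum_sC_s^2/\lambda_s .$$

For a given target, this bound is proportional to the area and to the density of stray strokes. A single pixel is also a stroke, so speckle of any fixed positive density forces linear cost for every fixed integer-valued target.

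### 4.2 What learned encoders change

An architecture can compute nonlinear features before it pools. If the features are local and do not depend on the exemplar, the cost stays linear.

**Theorem 2 (Area law for local encoders).** *Let the $n$ cells of a square grid hold symbols drawn independently from a finite law $\pi$. An encoder gives each cell a feature of $B=bd$ bits, computed in any way from the $w\times w$ window centred on it, with $w$ odd. An exemplar $y\sim\pi$ is then drawn independently, and a policy that may depend on $y$ reads and opens the feature map.*

*Let $R$ be the probability that the policy reports a uniformly chosen cell whose symbol was set to $y$ before encoding. Let $\varphi$ be the expected share of cells reported without planting. If $R-2\varphi\ge\varepsilon>0$, with all quantities averaged over $y$, then*
$$T=\Omega_\varepsilon\!\left(\frac{n}{w^4B\log(2wB)}\right).$$

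For $w=1$ and $4\le B\le n$, this is tight up to factors of $\log B$. One-hot features for $B$ equally likely classes of symbols give $D\ge B/2$, using the filter $1/2$ on the exemplar's channel, and Lemma 5 then applies.

## 5 When two rounds are enough, and what they cost

On independent cells, the proof of the lower bound can be reversed. From any agent it extracts a mixture of filters that is quiet on clutter and responds to everything the agent finds. These filters can screen the whole image in one batch.

### 5.1 Every agent can be simulated

The *profile* of a policy is $a_j(y)=\Pr(j\text{ is reported on }X^{j\to y})$.

**Theorem 3 (Two rounds suffice).** *Consider a cell scene with arbitrary known laws, and a policy with any number of rounds, expected cost $T$, expected report size $F$ and profile $a$. Put $\Lambda=1+T+F$. For every $\varepsilon\in(0,1)$ there is a policy that, on every image,*

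1. *reads $O_\varepsilon(\Lambda\log(2+n/\Lambda))$ bits in one batch chosen in advance, and then*
2. *opens $O_\varepsilon(\Lambda)$ cells in one batch,*

*and whose profile $\tilde a$ satisfies*
$$a_j(y)-\varepsilon\le\tilde a_j(y)\le a_j(y)\quad\text{for every cell }j\text{ and content }y .$$

The theorem also covers scenes with many targets of varying appearance. Suppose each cell carries a label, target or not, and the labelled cells are independent. The expected number of hits is $\sum_j\mathbb E[a_j(X_j);\,j\text{ is a target}]$, and the same formula on the other cells counts false points. Pooled recall therefore falls by at most $\varepsilon$, and expected false points do not rise. The budget is known before the image is seen.

### 5.2 The price of one target, and a rule that attains it

In a uniform scene, a policy *finds* $y$ if it meets two conditions, each with probability at least $3/4$: it reports exactly $j$ on $X^{j\to y}$ for uniform $j$, and it reports nothing on $X$. Let $C^*(y)$ be the infimum, over such policies, of the larger of the two expected costs.

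**Algorithm 1: Tile, then zoom.**

1. Choose a filter that nearly attains $D(y)$ in (1).
2. Cut the image into equal square tiles whose number of cells is a small constant times $D(y)$, and at most $n$. If this leaves less than one cell, open every cell and go to step 5.
3. Sum the cells of each tile. Flag the tile if the filtered sum is far, modulo one, from that of simulated clutter.
4. Test the four quadrants of each flagged tile in the same way, recursively. Open the flagged single cells.
5. Report the opened cells that equal $y$.

Appendix A.4 gives the test and its constants.

**Theorem 4 (Price of a target).** *In a uniform scene, let $\mu(y)=0$ and $\mathcal L=n/D(y)$. Then*
$$\Omega(\mathcal L+\log n)\le C^*(y)\le O\!\left((1+\mathcal L)\log\Big(2+\frac n{1+\mathcal L}\Big)\right).$$
*Algorithm 1 attains the upper bound, and so does a two-round policy.*

**Corollary 1 (Pop-out or area law).** *Fix $\mu$ and $y$ with $\mu(y)=0$, and let $n\to\infty$. Let $x_0$ lie in the support of $\mu$, and let $\Gamma\subseteq\mathbb Z^d$ be the group generated by differences of support points. Then $C^*(y)=\Theta_{\mu,y}(n)$ if $y-x_0\in\Gamma$, and $C^*(y)=\Theta(\log n)$ otherwise.*

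### 5.3 Where the guarantee ends

**Proposition 2 (The logarithm and the second round are needed).** *Let cells have two binary features, with $\mu(10)=\lambda$ and $\mu(00)=\mu(01)=(1-\lambda)/2$, and let $y=11$. For an absolute $\lambda_0>0$ and $4/n\le\lambda\le\lambda_0$, the load is $\Theta(\lambda n)$, and:*

*(a) every policy that finds $y$ costs $\Omega(\lambda n\log(1/\lambda))$;*

*(b) every one-round policy that finds $y$ costs $\Omega(n)$.*

At $\lambda=n^{-1/2}$, the second round lowers the cost from order $n$ to order $\sqrt n\log n$, and further rounds change only the constant. Parts (a) and (b) are versions of the known bounds for lopsided disjointness (Pătraşcu, 2011) and indexing (Kremer et al., 1999). We prove them directly for this scene.

## 6 Where further gains can come from

The assumptions of the theorems show what a better system must change.

**Use the exemplar before pooling.** Theorem 2 already allows exemplar-dependent linear filters. An exemplar-dependent nonlinearity escapes it: one channel that fires only on the target brings the cost to $\Theta(\log n)$, by Corollary 1.

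**Use dependence between cells.** Theorem 3 does not apply when one part of a scene tells the agent where to look next. For a known scene law and our cost measure, such dependence is the only way for many rounds to gain more than a logarithm.

**What is not proved.** The upper bounds need independent cells, and we have no matching policy for overlapping parts. They use the clutter law, and Theorem 3 uses a full description of the agent. We do not bound running time. The tile sums of Algorithm 1 are average pooling of cell vectors, which is an ordinary resize only when a cell is a pixel, and the two-round pools need not be contiguous. If an opening costs $V$ units, Theorem 3 costs $O_\varepsilon(\Lambda(V+\log(2+n/\Lambda)))$. We report no experiments, and current VLMs may be far from these limits.

## 7 Conclusion

For scenes made of independent parts and seen through linear reads, the cost of finding a small object has a floor that no model can lower. On independent cells, screening once and inspecting once comes within a logarithm of every zoom agent. On i.i.d. cells, one ratio computed from the target and the clutter gives both the cost, up to that logarithm, and the tile size.

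## A Proofs

### A.1 Contrasts and transcripts

Information is measured in nats unless stated otherwise. Write $h^2(P,Q)=1-\int\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$. The distance $h$ does not increase under processing, $h^2$ is jointly convex, and $h^2\le\mathrm{KL}/2$. For every event $E$ we have $\sqrt{Q(E)}\le\sqrt{P(E)}+\sqrt2\,h(P,Q)$, so
$$Q(E)\le2P(E)+4h^2(P,Q). \tag{3}$$

A *contrast* is a function $\rho(v)=\int c_\xi(v)\,\sigma(d\xi)$ with $\sigma$ a finite measure. Since $c_\xi(v)=\frac12|1-e^{2\pi i\langle\xi,v\rangle}|^2$, the function $\sqrt\rho$ is even and subadditive.

Fix a policy and its seed. Record each opening as $d$ exact reads of the cell's coordinates, so that the policy is defined on all of $\mathbb R^A$.

We run the policy on two *shares* $x_1,x_2$. For its $t$-th read $(\xi_t,p_t)$, draw $\omega_t$ uniformly from $\mathbb R/\mathbb Z$, put $q_t(s)=\lfloor2^{p_t}s\rfloor\bmod2^{p_t}$, and form the messages
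$$\alpha_t=q_t(\omega_t-\langle\xi_t,x_1\rangle),\qquad\beta_t=q_t(\omega_t+\langle\xi_t,x_2\rangle).$$
The policy receives $\beta_t-\alpha_t \bmod 2^{p_t}$.

The *transcript* $(\omega_t,\alpha_t,\beta_t)_t$ lies in a finite disjoint union of tori, one for each message string. Let $Q_{x_1,x_2}$ be its density. On each torus the filters $\xi_t$ are fixed. Hence $\tau_v:\omega_t\mapsto\omega_t+\langle\xi_t,v\rangle$ defines a measure-preserving action of $\mathbb R^A$, which we also apply to densities.

**Lemma 1 (Shares).**

*(a) The answers have the same law as on the image $x_1+x_2$.*

*(b) $\tau_vQ_{x_1,x_2}=Q_{x_1+v,\,x_2-v}$.*

*(c) For independent random shares $Z_1,Z_2$, let $N=\mathbb EQ_{Z_1,Z_2}$ and $N^+=\mathbb EQ_{Z_1+v,Z_2}$. Then $h^2(N,N^+)\le2h^2(N,\tau_vN)$.*

*Proof.* (a) Given the past, $\theta=\omega_t-\langle\xi_t,x_1\rangle$ is uniform modulo one. The answer is $\lfloor2^{p_t}\langle\xi_t,x_1+x_2\rangle+U\rfloor \bmod 2^{p_t}$, where $U$ is the fractional part of $2^{p_t}\theta$.

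(b) Substitute the shifted $\omega_t$ in the two messages.

(c) The density is a product $Q_{x_1,x_2}=f_{x_1}g_{x_2}$ of the indicators that the $\alpha$'s agree with $x_1$ and the $\beta$'s with $x_2$. Put $f=\mathbb Ef_{Z_1}$, $f^+=\mathbb Ef_{Z_1+v}$, $g=\mathbb Eg_{Z_2}$ and $g^-=\mathbb Eg_{Z_2-v}$. All four products of an $f$ and a $g$ are probability densities. Using $\sqrt{gg^-}\le(g+g^-)/2$,
$$1-h^2(N,\tau_vN)=\int\sqrt{ff^+gg^-}\le\tfrac12\int\sqrt{fg\cdot f^+g}+\tfrac12\int\sqrt{fg^-\cdot f^+g^-}\le1-\tfrac12h^2(N,N^+).\qquad\square$$

### A.2 Every policy defines a contrast

Colour each part 1 or 2 by independent fair coins. Let $Z_c$ be the sum of the parts of colour $c$. Given the seed and the colouring, the two shares are independent. Let $M=\mathbb EQ_{Z_1,Z_2}$, and let $M^{j,u}$ be the same density with $X_j$ fixed at $u$. Define
$$\rho(v)=\mathbb E\,h^2(M,\tau_vM),\qquad\eta_j=\mathbb E\,h^2(M^{j,X_j},M),$$
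averaging over the seed, the colouring and $X_j$.

**Lemma 2 (Information).** *$\sum_j\eta_j\le T$. Without openings, also $\sum_j\mathbb E\,\mathrm{KL}(M^{j,X_j}\|M)\le2T\ln2$.*

*Proof.* Condition on the seed, the colouring and all the $\omega_t$, which are independent of the parts. Given the history, let $\Phi$ be the divergence of the joint law of the unopened parts from their product prior. Initially $\Phi=0$.

A read of $p$ bits reveals a pair of messages with at most $4^p$ values, so it raises $\Phi$ by at most $2p\ln2$ in expectation. Opening cell $j$ reveals $X_j$ and nothing more. By the chain rule, it lowers $\Phi$ in expectation by the current divergence of $X_j$ from its prior. At the end, $\Phi$ is at least the sum of the marginal divergences of the unopened parts, because the prior is a product.

Let $I_j$ be the expected divergence of $X_j$ from its prior just before it is opened, or at the end if it never is. We have shown that $\sum_jI_j\le2\ln2\cdot\mathbb E[\text{bits read}]$. Moreover, $I_j$ bounds the mutual information between $X_j$ and the transcript stopped at that time, given the seed and the colouring. This proves the second claim.

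For the first, split the integral $\frac12\int(\sqrt{M^{j,u}}-\sqrt M)^2$. Transcripts that never open $j$ are unchanged by stopping, and contribute at most $I_j/2$ on average. On the others the integrand is at most $M^{j,u}+M$, so they contribute at most $\Pr(j\text{ is opened})$ on average. Summing over $j$ gives at most $T$. $\square$

**Lemma 3 (The contrast of a policy).** *The function $\rho$ is a contrast, and:*

*(a) $\mathbb E\rho(X_j-X_j')\le8\eta_j$.*

*(b) For every event $E$ of the report and every $v$, $\Pr_{X+v}(E)\le2\Pr_X(E)+8\rho(v)$.*

*(c) In a cell scene, with $\rho_j$ the restriction of $\rho$ to cell $j$,*
$$\Pr\nolimits_{X^{j\to y}}(E)\le2\Pr\nolimits_X(E)+16\,\mathbb E\rho_j(y-X_j)+120\,\eta_j .$$

*Proof.* Expand $\sqrt M$ in a Fourier series on each torus, with coefficients $m_k$. Over all tori, $\sum|m_k|^2=1$. By Parseval's identity,
$$h^2(M,\tau_vM)=\sum|m_k|^2\,c_{\sum_tk_t\xi_t}(v).$$
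Averaging shows that $\rho$ is a contrast.

(a) Fix the seed and the colours of the other parts. Write $M_c$ and $M_c^u$ for $M$ and $M^{j,u}$ when $j$ has colour $c$. Lemma 1(b) gives $M_1^u=\tau_uM_2^u$, so
$$h(M_1,\tau_uM_2)\le h(M_1,M_1^u)+h(M_2^u,M_2).$$
Hence $H=\mathbb E_u\,h^2(M_1,\tau_uM_2)$, with $u$ distributed as $X_j$, has mean at most $4\eta_j$.

For i.i.d. Hilbert-space vectors $W,W'$ and any fixed $w_0$, we have $\mathbb E\|W-W'\|^2\le2\mathbb E\|W-w_0\|^2$. Apply this first with $W=\sqrt{\tau_uM_2}$ and $w_0=\sqrt{M_1}$, and then with $W=\sqrt{\tau_{-u}M_1}$ and $w_0=\sqrt{M_2}$. For both colours it gives $\mathbb E\,h^2(M_c,\tau_{u-u'}M_c)\le2H$. Averaging proves (a).

(b) By Lemma 1(a,c), the two laws of the report have $h^2\le2\rho(v)$. Apply (3).

(c) Fix the seed, the colouring and a content $u$, and let $v$ be $y-u$ placed in cell $j$. Pass from $X$ to $X^{j\to u}$, and then add $v$ to the first share. By Lemma 1(c), the laws of the report on $X$ and on $X^{j\to y}$ are at distance at most
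$$h(M,M^{j,u})+\sqrt2\,h(M^{j,u},\tau_vM^{j,u})\le(1+2\sqrt2)\,h(M,M^{j,u})+\sqrt2\,h(M,\tau_vM).$$
The square of the right side is at most $30h^2(M,M^{j,u})+4h^2(M,\tau_vM)$. Average over the seed, the colouring and $u\sim X_j$, and apply (3). $\square$

Let $D_j(y)$ be the saliency of $y$ against the law of cell $j$. Integrating (1) over $\xi$ and using (a) in (c) gives, when $D_j(y)$ is finite,
$$\Pr\nolimits_{X^{j\to y}}(E)\le2\Pr\nolimits_X(E)+248\,D_j(y)\,\eta_j. \tag{4}$$

### A.3 The frontier: Theorem 1 and Proposition 1

*Proof of Theorem 1.* Integrate the inequality implied by (2) against the measure of $\rho$. With Lemmas 2 and 3(a), this gives
$$\mathcal L\,\mathbb E_z\rho(v_z)\le\sum_j\mathbb E\rho(X_j-X_j')\le8T .$$
Lemma 3(b) gives $R-2\varphi\le8\,\mathbb E_z\rho(v_z)$. $\square$

*Proof of Proposition 1.* Fix $\xi$, and let $G_s$ be the sum of $c_\xi$ over all translates of $\psi_s$. The numerator of (2) is at least $\sum_s2\lambda_s(1-\lambda_s)G_s\ge\sum_s\lambda_sG_s$. Subadditivity of $\sqrt{c_\xi}$, Minkowski's inequality and Cauchy-Schwarz give
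$$\sum_zc_\xi(v_z)\le\Big(\sum_sC_s\sqrt{G_s}\Big)^2\le\Big(\sum_sC_s^2/\lambda_s\Big)\sum_s\lambda_sG_s .$$
The denominator of (2) is the left side divided by $A$. $\square$

### A.4 Every contrast defines a search

Give each cell $i$ of a cell scene a contrast $\rho_i$, and put $e_i=\mathbb E\rho_i(X_i-X_i')$. Call $(j,y)$ *exposed* if $\mathbb E\rho_j(y-X_j)\ge1$. For $\varepsilon\in(0,1)$ and a set of cells $P$, put
$$k=\lceil14\ln(3/\varepsilon)\rceil,\qquad\gamma_i=208ke_i,\qquad\gamma(P)=\sum_{i\in P}\gamma_i .$$

For each cell, draw independent filters $\xi_{1,i},\dots,\xi_{k,i}$ with
$$\mathbb E\,c_{\xi_{s,i}}(v)=1-e^{-\rho_i(v)}.$$
Such a filter is the sum of the points of a Poisson process whose intensity is the symmetrized measure of $\rho_i$. If all cells have the same contrast, use the same $k$ filters for all of them. Also draw a private copy $X'$ of the scene. These draws are shared by all tests.

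To *test a pool* $P$, read $\sum_{i\in P}\langle\xi_{s,i},x_i\rangle$ with $p=8$, for each $s$. The test *fires* if some answer, divided by 256, is at distance at least $1/32$ modulo one from the same sum on $X'$.

Write $\|\cdot\|$ for distance to the nearest integer. Call $P$ *quiet* if $\|\sum_{i\in P}\langle\xi_{s,i},X_i-X_i'\rangle\|\le1/64$ for every $s$.

**Lemma 4 (Pool test).**

*(a) A pool $P$ is quiet with probability at least $1-\gamma(P)$. A quiet pool with no planted cell does not fire.*

*(b) If $(j,y)$ is exposed, there is an event of probability at least $1-\gamma_j-\varepsilon/3$ on which, for the image $X^{j\to y}$, every pool $P\ni j$ with $P\setminus\{j\}$ quiet fires.*

*Proof.* (a) Fix $s$, and let $\theta$ be the sum in the definition of quiet. Given the filters, its terms are independent, and each has a characteristic function with values in $[0,1]$. Using $1-\prod_it_i\le\sum_i(1-t_i)$ and then averaging over the filters,
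$$\mathbb E(1-\cos2\pi\theta)\le\sum_{i\in P}\mathbb E\big(1-e^{-\rho_i(X_i-X_i')}\big)\le\sum_{i\in P}e_i .$$
Since $1-\cos(\pi/32)>1/208$, Markov's inequality and a union bound over $s$ give the first claim. The rounding error is at most $1/256$, and $1/64+1/256<1/32$, which gives the second.

(b) By Markov's inequality, $\mathbb E[\rho_j(X_j'-X_j)\mid X_j']\le1/4$ except with probability $4e_j\le\gamma_j$. On that event, exposure and Minkowski's inequality give $\rho_j(v)\ge1/4$ for $v=y-X_j'$. Each filter then satisfies $\|\langle\xi_{s,j},v\rangle\|\ge1/16$ with probability at least
$$\tfrac12\big[(1-e^{-1/4})-(1-\cos(\pi/8))\big]>1/14 .$$
Some filter does so except with probability $e^{-k/14}\le\varepsilon/3$. That filter makes $P$ fire, because $1/16-1/64-1/256>1/32$. $\square$

**Lemma 5 (Two ways to screen).** *Let $\Lambda=1+\sum_ie_i$.*

*(a) There is a two-round policy that always reads $O_\varepsilon(\Lambda\log(2+n/\Lambda))$ bits and then opens $O_\varepsilon(\Lambda)$ cells. For every exposed $(j,y)$, it opens $j$ on $X^{j\to y}$ with probability at least $1-\varepsilon$.*

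*(b) In a uniform scene with a common contrast, tiling followed by quadtree zoom has the same guarantee. Its cost bounds hold in expectation, with or without a planted cell.*

*Proof.* (a) Set aside the $O_\varepsilon(\Lambda)$ cells with $\gamma_i>\varepsilon/24$, to be opened in round two. Put the others into groups in order. Close a group when it has $g=\lceil n/\Lambda\rceil$ cells, or when the next cell would raise its total $\gamma$ above $\varepsilon/24$. This makes at most $1+\Lambda+48\sum_i\gamma_i/\varepsilon=O_\varepsilon(\Lambda)$ groups.

By the Gilbert-Varshamov bound, there are $g$ binary words of length $m=O(\log 2g)$ at pairwise distance at least $m/4$. Give the cells of each group distinct words. In round one, for every group and every $t\le m$, test the pool of its cells whose word has a 1 in place $t$. In round two, open in each group the cell whose word is nearest to the firing pattern. This has the stated cost.

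Let $(j,y)$ be exposed, with $j$ in a group. On the event of Lemma 4(b), the pattern differs from the word of $j$ only at pools $P$ for which $P\setminus\{j\}$ is not quiet. The expected number of these pools is at most $m\varepsilon/24$. By Markov's inequality, there are fewer than $m/8$ except with probability $\varepsilon/3$, and then $j$ is opened. The total failure probability is at most $\varepsilon/24+2\varepsilon/3<\varepsilon$.

(b) Write $e$ and $\gamma$ for the common values. If $\gamma>\varepsilon/24$, then $n=O_\varepsilon(\Lambda)$, and we open every cell. Otherwise, let $r$ be the largest power of four with $r\le n$ and $\gamma r\le\varepsilon/24$. Test all square tiles of $r$ cells, recursively test the quadrants of tiles that fire, and open single cells that fire.

An exposed cell is missed with probability at most $\gamma+\varepsilon/3+\gamma(r+r/4+\cdots)<\varepsilon$. There are $n/r=O_\varepsilon(\Lambda)$ top tiles. By Lemma 4(a), at most $1+\gamma n$ tiles fire at each level in expectation, counting the one that holds a planted cell. Finally, $r\le\min(n,1/e)\le2n/\Lambda$, so there are $O(\log(2+n/\Lambda))$ levels. $\square$

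### A.5 Simulation and price: Theorems 3 and 4, Corollary 1

We use throughout that $\Lambda\log(2+n/\Lambda)$ increases with $\Lambda$.

*Proof of Theorem 3.* Take $\rho_j$ and $\eta_j$ from Lemma 3, and run Lemma 5(a) with the contrasts $(64/\varepsilon)\rho_j$. Their values $e_j$ sum to at most $512T/\varepsilon$. In round two, also open every cell for which $\eta_j>\varepsilon/480$, or which the original policy reports on $X$ with probability above $\varepsilon/4$. There are at most $(480T+4F)/\varepsilon$ such cells.

Suppose $j$ is any other cell and $a_j(y)>\varepsilon$. Lemma 3(c) gives
$$16\,\mathbb E\rho_j(y-X_j)\ge\varepsilon-\varepsilon/2-\varepsilon/4 ,$$
so $(j,y)$ is exposed for the scaled contrast. Thus whenever $a_j(y)>\varepsilon$, cell $j$ is opened on $X^{j\to y}$ with probability at least $1-\varepsilon$.

Report an opened cell $j$ with content $y$ with probability $a_j(y)$, and report no other cell. Then $\tilde a_j(y)=a_j(y)\Pr_{X^{j\to y}}(j\text{ is opened})$. This is at most $a_j(y)$. It is at least $a_j(y)-\varepsilon$ by the previous paragraph if $a_j(y)>\varepsilon$, and trivially otherwise. $\square$

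*Proof of Theorem 4.* A policy that finds $y$ reports at most a quarter of the cells of $X$ in expectation. If $D(y)<\infty$, averaging (4) over $j$ gives $3/4\le1/2+248T/\mathcal L$, so $T\ge\mathcal L/992$.

For the term $\log n$, reveal the seed and the scene before planting. They are independent of the planted position. Given them, the run is described by a prefix-free string with $p$ bits per read and one bit per opening, saying whether the opened cell is the planted one. By Fano's inequality, its expected length is at least $\frac34\log_2n-1\ge\frac14\log_2n$.

For the upper bound, open every cell if $D(y)=1$. Otherwise (1) provides a filter $\xi$ for which the contrast $\rho=c_\xi/\mathbb E c_\xi(y-X_1)$ satisfies $n\,\mathbb E\rho(X_1-X_1')\le\mathcal L+1$. This contrast exposes $y$ in every cell. Apply either part of Lemma 5 with $\varepsilon=1/4$, and report the opened cells equal to $y$. Since $\mu(y)=0$, no other cell is reported. Part (b) is Algorithm 1. $\square$

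*Proof of Corollary 1.* Suppose $y-x_0\in\Gamma$. For each support point $x$, write $y-x$ as a fixed finite sum of differences of support points. Each such difference $u-u'$ satisfies $\mu(u)\mu(u')c_\xi(u-u')\le\mathbb Ec_\xi(X_1-X_1')$. Subadditivity of $\sqrt{c_\xi}$ then gives $D(y)<\infty$.

Otherwise, since characters separate the points of $\mathbb Z^d/\Gamma$, some $\xi$ has $\langle\xi,\Gamma\rangle\subseteq\mathbb Z$ and $\langle\xi,y-x_0\rangle\notin\mathbb Z$. Then $D(y)=\infty$ and $\mathcal L=0$. Apply Theorem 4 in both cases. $\square$

### A.6 Learned encoders: Theorem 2

**Lemma 6 (Few contents are salient).** *For any law $\mu$ on $\{0,\dots,2^b-1\}^d$ and any integer $r\ge1$,*
$$\mu\{y:D(y)>10^5r\}\le d(b+\log_2r)/r .$$

*Proof.* Let $\Sigma_r=X_1+\dots+X_r$ be the sum in $\mathbb Z^d$ of $r$ independent contents. If $D(y)>10^5r$, some contrast exposes $y$ and has $e<1/(10^5r)$. Use it in Lemma 4 on $r$ cells with $\varepsilon=1/4$, so that $k=35$ and $\gamma r\le1/12$.

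The pool of all $r$ cells fires with probability at most $1/12$ without planting, and at least $5/6$ with $y$ planted. The test sees the image only through the sum. Hence $y+\Sigma_{r-1}$ and $\Sigma_r$ are at total variation distance at least $3/4$. By Pinsker's inequality, the divergence of the first from the second exceeds one bit.

The measure in question is therefore at most $I(X_1;\Sigma_r)$ in bits. By independence and symmetry, $r\,I(X_1;\Sigma_r)\le H(\Sigma_r)\le d(b+\log_2r)$. $\square$

*Proof of Theorem 2.* Divide the cells into $w^2$ classes by their coordinates modulo $w$. Fix a class, and condition on all symbols outside it. Each window contains at most one cell of the class. The feature map is therefore a cell scene with one block for each cell $j$ of the class, and constants elsewhere. Block $j$ has at most $w^2d$ coordinates and depends only on symbol $j$. Opening a feature can be simulated by opening its block.

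Choose $r=O_\varepsilon(w^2B\log(2wB))$ with $w^2B(1+\log_2r)/r\le\varepsilon/2$. Since $y\sim\pi$, the block produced by planting $y$ at $j$ has the same law as the unplanted block. By Lemma 6, its saliency exceeds $10^5r$ with probability at most $\varepsilon/2$. In that case, bound the probability of reporting $j$ by one. In every other case, apply (4) to the policy for $y$.

For each $y$ and each conditioning, Lemma 2 bounds the sum of the $\eta_j$ over the class by the conditional expected cost. Sum over cells and classes, divide by $n$, and take expectations:
$$R\le2\varphi+\varepsilon/2+248\cdot10^5\,r\,w^2\,T/n .$$
Rearranging proves the theorem. $\square$

### A.7 Necessity: Proposition 2

**The load.** The filter $(1/2,0)$ gives $D\ge1/(2\lambda)$. For any filter, put $G=c_\xi(10)+c_\xi(01)$. Subadditivity gives $\mathbb Ec_\xi(y-X_1)\le2G$. For $\lambda\le1/2$, we also have $\mathbb Ec_\xi(X_1-X_1')\ge\lambda G/4$. Hence $D\le8/\lambda$.

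**A gap in the profile.** Take a policy that finds $y$, and let $\bar a$ be its profile averaged over cells. Let $N$ count the cells of $X$ equal to $10$. By Cauchy-Schwarz and $\lambda n\ge4$,
$$\bar a(10)\le\frac{\mathbb E[N;\text{ the report is not empty}]}{\lambda n}\le\frac12\sqrt{1+\frac1{\lambda n}}<0.56 .$$
Thus $\bar a(11)-\bar a(10)\ge1/6$. Replace each opening by two one-bit reads. The expected cost is then at most $2T$.

**Part (a).** Choose $j$ uniformly, colour the other cells, and put contents $u$ and $v$ in cell $j$ of the first and second share. Let $K_{u,v}$ be the joint law of the seed, $j$, the other colours and the transcript. As in Lemma 1, its density factors as $f_ug_v$.

Let $K_1=\mathbb E_uK_{u,00}$ and $K_2=\mathbb E_uK_{00,u}$, with $u\sim\mu$. By Lemma 2, both $\mathbb E_u\mathrm{KL}(K_{u,00}\|K_1)$ and $\mathbb E_u\mathrm{KL}(K_{00,u}\|K_2)$ are at most $\delta=6T/n$. Since $00$ and $01$ each have probability at least $1/4$,
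$$h^2(K_{00,00},K_{00,01})=O(\delta),\qquad h^2(K_{00,00},K_1)=O(\delta),\qquad\mathrm{KL}(K_{10,00}\|K_1)\le\delta/\lambda .$$

Let $E=\{g_{01}<\frac{11}{12}g_{00}\}$. On $E$ we have $g_{00}=O((\sqrt{g_{00}}-\sqrt{g_{01}})^2)$. So $K_{00,00}(E)=O(\delta)$, and (3) gives $K_1(E)=O(\delta)$. On the other hand, the gap in the profile gives
$$\tfrac16\le\mathrm{TV}(K_{10,00},K_{10,01})=\int f_{10}(g_{00}-g_{01})_+\le K_{10,00}(E)+\tfrac1{12}.$$
Applying data processing to the indicator of $E$ yields $\delta/\lambda\ge\frac1{12}\ln(1/\delta)-O(1)$.

If $\delta\ge\sqrt\lambda$, then $\delta\ge\lambda\ln(1/\lambda)$. Otherwise $\delta/\lambda\ge\frac1{24}\ln(1/\lambda)-O(1)$. For small enough $\lambda_0$, both cases give $T=\Omega(\lambda n\log(1/\lambda))$.

**Part (b).** In one round, the seed fixes all reads. Let the first share be $X$, and let the second be $10$ in a uniform cell $j$ and zero elsewhere. The string $\alpha$ does not depend on $j$ and has expected length at most $2T$ bits. Hence $\sum_iI(X_i;\alpha\mid\text{seed},\omega)=O(T)$.

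The report is a function of $(\alpha,\text{seed},\omega,j)$. It contains $j$ with probability $\bar a(10)$ given $X_j=00$, and with probability $\bar a(11)$ given $X_j=01$. These probabilities differ by at least $1/6$, and both conditions have probability at least $1/4$. By Pinsker's inequality and data processing, the average over $i$ of $I(X_i;\alpha\mid\text{seed},\omega)$ is $\Omega(1)$. Therefore $T=\Omega(n)$. $\square$
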